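# Splitting Gibbs–Type Priors into Independent Parts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gibbs–type prior with index $\sigma\in(0,1)$ and infinitely many atoms is the normalization of a $\sigma$–stable Poisson–Kingman random measure. This measure is known to be completely random only in the generalized gamma case. We ask when it is, with no random rescaling, the sum of two independent random measures. Outside one explicit family of exceptions, one of the two summands must be completely random. If a completely random summand carries asymptotically more than half of the atoms, then the measure is a generalized gamma process plus an independent measure with finitely many atoms. The constant one half is sharp. The Pitman–Yor random measure with $\theta<0$ is the sum of a stable process of half intensity and an indecomposable remainder, whereas for $\theta>0$ it is itself indecomposable. We also determine the discrete completely random measures with infinitely many atoms, fixed ones allowed, that induce Gibbs partitions of index $\sigma$.

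*Key words and phrases:* Bayesian nonparametrics, completely random measure, decomposition of probability laws, generalized gamma process, Gibbs exchangeable partitions, Pitman–Yor process.

## 1. Introduction

Two ways of extending the Dirichlet process have been especially useful in Bayesian nonparametrics. The first keeps its independence structure and normalizes a completely random measure (CRM); see Kingman (1967, 1975) and Regazzini, Lijoi and Prünster (2003). The second keeps the product form of its partition probabilities. It requires that a given partition of $n$ observations into groups of sizes $n_1,\dots,n_k$ have probability
$$V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}.\tag{1.1}$$
The resulting priors are of *Gibbs type* (Gnedin and Pitman (2005)). They include the process of Pitman and Yor (1997) and are reviewed in De Blasi et al. (2015). Throughout, $\sigma\in(0,1)$ and priors have infinitely many atoms.

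The two classes hardly overlap. Lijoi, Prünster and Walker (2008) showed that, in the absence of fixed atoms, their only common members are normalized generalized gamma processes. Cerquetti (2008) gave another derivation and treated $\sigma\le0$. Complete randomness is a strong requirement, however, since it makes a measure the sum of infinitely many independent pieces. These results leave open how much independence a Gibbs–type prior can contain, and in particular whether it can be assembled from just two independent pieces. Normalized sums of independent random measures are a common modelling device; see Griffin, Kolossiatis and Steel (2013) and Lijoi, Nipoti and Prünster (2014).

In this paper we study this question for the stable Poisson–Kingman random measure underlying the prior. Nothing is assumed about the two pieces except independence. Our main findings are as follows.

- One of the pieces must be a CRM, unless the law of the total mass is a linear combination of exactly two exponentially tilted stable laws. All these exceptions are genuine (Proposition 1).
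- The supremum of the asymptotic proportions of atoms that a CRM piece can carry lies in $[0,1/2]\cup\{1\}$, and each of these values occurs. It exceeds $1/2$ exactly for a generalized gamma process plus an independent measure with finitely many atoms (Proposition 2).
- For the Pitman–Yor process this supremum is $0$, $1$ or $1/2$ according as $\theta>0$, $\theta=0$ or $\theta<0$, and all decompositions can be listed (Proposition 3).

We also extend the characterization of Lijoi, Prünster and Walker (2008) to CRMs with fixed atoms, where one new family appears (Proposition 4).

The question belongs to the arithmetic of probability laws, for which see Linnik and Ostrovskii (1977). From that theory we borrow the use of Hadamard's factorization theorem, as in the theorems of Cramér and Raikov. The closest earlier representations are those of Pitman and Yor (1997, Proposition 21) and James and Orbanz (2017). They express Pitman–Yor processes through a generalized gamma process with a random parameter and possibly one further atom, so that the pieces are independent conditionally on that parameter.

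Section 2 introduces the random measures and their generating functionals. Section 3 contains the decomposition results. Two analytic lemmas are proved in the Appendix.

## 2. Gibbs–Type Random Measures and Their Components

Let $P_0$ be a non–atomic probability measure on a complete separable metric space $\mathbb X$. Points of $\mathbb S=(0,\infty)\times\mathbb X$ are written $s=(v,x)$. Put
$$\rho(v)=\frac{\sigma v^{-1-\sigma}}{\Gamma(1-\sigma)},\qquad \nu_0(\mathrm dv,\mathrm dx)=\rho(v)\,\mathrm dv\,P_0(\mathrm dx).$$
The CRM with Poisson intensity $e^{-bv}\nu_0$, $b\ge0$, is a *generalized gamma* CRM. For $b=0$ it is the stable CRM, whose total mass has Laplace transform $e^{-u^\sigma}$ and a density $f$. We set $f=0$ on $(-\infty,0]$. The letter $C$ denotes finite constants.

### 2.1. Stable Poisson–Kingman random measures

**Definition 1.** Let $\gamma$ be a probability distribution on $(0,\infty)$. The random measure $\tilde\mu_\gamma=\sum_iJ_i\delta_{X_i}$ is obtained by conditioning the stable CRM to have total mass $T=t$ and mixing over $t$ with $\gamma$.

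By Theorem 12 of Gnedin and Pitman (2005), a discrete random probability measure with infinitely many atoms satisfies (1.1) if and only if its ranked weights are distributed as those of $\tilde\mu_\gamma/T$ for some $\gamma$. Write
$$h(\mathrm dt)=\frac{\gamma(\mathrm dt)}{f(t)},\qquad(\tau_vh)(A)=h(A+v)\quad\text{for }A\subset(0,\infty).$$
A density of $h$, if there is one, is also denoted by $h$. The Pitman–Yor process with parameter $\theta>-\sigma$ has $h(t)\propto t^{-\theta}$.

We need two facts from Perman, Pitman and Yor (1992) and Pitman (2003). Let $N$ be the point process of the pairs $(J_i,X_i)$, and let $|v|=v_1+\dots+v_k$. The joint density of the first $k$ size–biased jumps gives, for $F\ge0$,
$$\mathbb E\sum\nolimits^{\ne}F(s_1,\dots,s_k,T)=\int_{\mathbb S^k}\int_0^\infty F(s_1,\dots,s_k,t+|v|)\,f(t)\,(\tau_{|v|}h)(\mathrm dt)\,\mathrm d\nu_0^k,\tag{2.1}$$
where the sum runs over ordered $k$–tuples of distinct points of $N$. Moreover, for every $\gamma$,
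$$\lim_{\varepsilon\to0}\Gamma(1-\sigma)\,\varepsilon^\sigma\,\#\{i:J_i>\varepsilon\}=1\quad\text{a.s.}\tag{2.2}$$

By (2.2), $\tilde\mu_\gamma$ is a measurable function of its normalization. Up to a constant factor, it is the only multiple of its normalization for which the limit in (2.2) is a positive constant. This scale is forced on a CRM, as the proof of Proposition 4 shows, and Propositions 1–3 refer to it. The choice matters: after a suitable random rescaling, the Pitman–Yor measure with $\theta>0$ is infinitely divisible (Pitman and Yor (1997, Proposition 21)).

### 2.2. Components

**Definition 2.** A *decomposition* of a random measure $\tilde\mu$ is a pair of independent random measures $\tilde\mu_1,\tilde\mu_2$, called *components*, such that $\tilde\mu\overset{d}{=}\tilde\mu_1+\tilde\mu_2$. If one component vanishes a.s. in every decomposition, $\tilde\mu$ is *indecomposable*.

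The components of $\tilde\mu_\gamma$ are discrete and have no fixed atoms. Being independent, they share no atoms, so their point processes satisfy $N\overset d=N_1+N_2$. By Kingman (1967), $\tilde\mu_j$ is a CRM exactly when $N_j$ is Poisson. By (2.1), its intensity is then $a\nu_0$ for some function $a\ge0$ on $\mathbb S$.

**Definition 3.** The *share* of a CRM component with intensity $a\nu_0$ is
$$\limsup_{\varepsilon\to0}\ \Gamma(1-\sigma)\,\varepsilon^\sigma\int_{\{v>\varepsilon\}}a\,\mathrm d\nu_0.$$
The supremum of the shares of the CRM components of $\tilde\mu_\gamma$ is denoted by $R(\gamma)$.

By (2.2) and the law of large numbers, the share is a.s. the upper limit of the proportion of atoms larger than $\varepsilon$ that belong to the component.

### 2.3. Generating functionals

By (2.1), the $k$th factorial moment measure of $N$ is $w(|v|)\nu_0^k$, where
$$w(v)=\int\frac{f(t-v)}{f(t)}\,\gamma(\mathrm dt).$$
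The density $f$ is continuous, unimodal, positive on $(0,\infty)$ and of exact order $t^{-1-\sigma}$ at infinity (Zolotarev (1986)). Thus the integrand is at most $1$ when $t$ is below the mode, and at most $C(1+v)^{1+\sigma}$ otherwise. Hence $w$ is continuous, $w(0)=1$ and $0\le w(v)\le C(1+v)^2$.

Let $\mathscr E$ be the complex space $L^1(\mathbb S,(1+v)^2\nu_0)$. For $g\in\mathscr E$ set
$$G(g)=\mathbb E\prod_{s\in N}(1+g(s))=1+\sum_{k\ge1}\frac1{k!}\int w(|v|)\,g^{\otimes k}\,\mathrm d\nu_0^k.$$
Given a decomposition, define $G_j$ from $N_j$ in the same way. The factorial moment measures of $N_j$ are dominated by those of $N$. Therefore $G_j$ is continuous on $\mathscr E$ and entire on complex lines, and
$$|G_j(g)|\le Ce^{\|g\|},\qquad G=G_1G_2.$$
Each functional determines the law of its point process.

If $G_j$ has no zeros, Hadamard's theorem gives $G_j(zg)=\exp(z\int g\,\mathrm d\mathbb EN_j)$, which is the Poisson functional. Hence
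$$\tilde\mu_j\text{ is a CRM if and only if }G_j\text{ has no zeros in }\mathscr E.\tag{2.3}$$

Let $\mathscr A_0$ be the convolution algebra $L^1((0,\infty),(1+v)^2\mathrm dv)$, and let $\mathscr A=\mathbb C\mathbf 1\oplus\mathscr A_0$ be the Banach algebra obtained by adjoining a unit. Define a bounded functional on $\mathscr A$ and a bounded map $\pi:\mathscr E\to\mathscr A_0$ by
$$L(c\mathbf 1+\varphi)=c+\int w\varphi,\qquad(\pi g)(v)=\rho(v)\int g(v,x)P_0(\mathrm dx).$$
The map $\pi$ has the bounded right inverse $\varphi\mapsto\varphi/\rho$. The Gibbs structure now takes the form
$$G(g)=L(e^{\pi g}),\tag{2.4}$$
with the exponential computed in $\mathscr A$.

One special situation will occur twice. Suppose that, for some $\varphi\in\mathscr A$, the bilinear form $(\xi,\xi')\mapsto L(e^\varphi\xi\xi')$ has rank at most two on $\mathscr A_0$. Multiplication by $e^\varphi$ is a bijection of $\mathscr A_0$, so the kernel $w(v+v')$ has rank at most two. The translates of the continuous function $w$ then span a space of dimension at most two, and $w$ solves a linear differential equation of order at most two with real constant coefficients. Since $w$ is nonnegative and polynomially bounded, either
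$$w(v)=(1+qv)e^{-bv},\qquad b\ge0,\tag{2.5}$$
or
$$w(v)=p_1e^{-b_1v}+p_2e^{-b_2v},\qquad0\le b_1<b_2,\quad p_1p_2\ne0.\tag{2.6}$$
Write $\hat\varphi$ for the Laplace transform of $\varphi\in\mathscr A_0$. In these two cases $L(e^\varphi)$ equals, respectively,
$$e^{\hat\varphi(b)}\Big(1+q\int ve^{-bv}\varphi(v)\,\mathrm dv\Big)\qquad\text{and}\qquad p_1e^{\hat\varphi(b_1)}+p_2e^{\hat\varphi(b_2)}.\tag{2.7}$$

## 3. Decomposition of Gibbs–Type Priors

In view of (2.3), we have to decide whether the zeros of $G$ can be divided between two factors. The theorem of Gleason (1967) and Kahane and Żelazko (1968) rests on the fact that $L(e^\varphi)$ has no zeros only if $L$ is a multiple of a multiplicative functional. The next lemma, proved in the Appendix, treats connectedness of the zero set.

**Lemma 1.** *Let $L\ne0$ be a bounded linear functional on a commutative complex Banach algebra with unit. If $Z=\{\varphi:L(e^\varphi)=0\}$ is disconnected, then for some $\varphi\in Z$ the form $L(e^\varphi\xi\xi')$ has rank at most two.*

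**Proposition 1.** *The measure $\tilde\mu_\gamma$ has a decomposition in which neither component is a CRM if and only if*
$$\gamma(\mathrm dt)=(c_1e^{-b_1t}+c_2e^{-b_2t})f(t)\,\mathrm dt,\qquad0\le b_1<b_2,\quad c_1c_2\ne0.\tag{3.1}$$

**Proof.** Suppose that neither component is a CRM, so that $G_1$ and $G_2$ both have zeros. At a zero $g$ of $G$, the functional $L(e^{\pi g}\,\cdot)$ is nonzero, because $e^{\pi g}$ is invertible. It vanishes at $\mathbf 1$, so it is nonzero on $\mathscr A_0$. By (2.4), the differential of $G$ at $g$ is nonzero. Thus $G_1$ and $G_2$ have no common zero, and the zero set of $G$ is disconnected.

That set is homeomorphic to $Z_0\times\ker\pi$, where $Z_0=Z\cap\mathscr A_0$, and $Z=\mathbb C\mathbf 1+Z_0$. Hence $Z_0$ and $Z$ are disconnected, and Lemma 1 gives (2.5) or (2.6). In the first case (2.7) shows that $Z_0$ is empty or an affine hyperplane. Therefore (2.6) holds.

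The signed measure $\gamma'=\sum_ip_ie^{b_i^\sigma-b_it}f(t)\,\mathrm dt$ produces the same $w$ as $\gamma$. So the positive measures $\gamma+\gamma'_-$ and $\gamma'_+$ produce the same $w$, and in particular they have the same mass. After normalization they give the same law of $N$, and hence of $T$. Thus $\gamma=\gamma'$, which is (3.1).

Conversely, assume (3.1). Positivity gives $c_1>0$ and $\kappa=c_2/c_1\ge-1$. The measure $\lambda=(e^{-b_1v}-e^{-b_2v})\nu_0$ has finite mass $b_2^\sigma-b_1^\sigma$, and (2.7) becomes
$$G(g)=c_1e^{-b_2^\sigma}(e^z+\kappa)\exp\Big(\int ge^{-b_2v}\mathrm d\nu_0\Big),\qquad z=\int(1+g)\,\mathrm d\lambda.$$
The last factor is a Poisson functional and can be assigned to either component. If $F\neq0$ is entire with nonnegative Taylor coefficients, then $F(z)/F(\lambda(\mathbb S))$ is the functional of a random number of independent points with law $\lambda/\lambda(\mathbb S)$. By (2.3), it suffices to write $e^z+\kappa$ as a product of two such functions, both having zeros.

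For $\kappa<0$ take $e^{z/2}\pm|\kappa|^{1/2}$. For $\kappa>0$ and odd $m\ge3$, use
$$e^z+\kappa=(e^{z/m}+\kappa^{1/m})\cdot\kappa^{1-1/m}\sum_{j=0}^{m-1}(-1)^j\kappa^{-j/m}e^{jz/m}.$$
Both factors have zeros. The $k$th derivative of the sum at $0$ is $\sum_j(-1)^j\Phi_k(j/m)$, where $\Phi_k(y)=y^k\kappa^{-y}$. If $k\ge\log\kappa$, then $\Phi_k$ is nondecreasing on $[0,1]$, and this alternating sum is nonnegative. For each of the finitely many other $k$, it tends to $(\Phi_k(0)+\Phi_k(1))/2>0$ as $m\to\infty$. Any large odd $m$ therefore works. $\square$

Apart from (3.1), finding all decompositions thus amounts to finding the CRM components. We give a necessary condition and then a sufficient one.

For a CRM component with intensity $a\nu_0$ and for $c>0$, let $E_c$ be the support in $(0,\infty)$ of the $v$–marginal of $\mathbb I_{\{a\ge c\}}\nu_0$. This marginal is absolutely continuous, so $E_c$ is either empty or of positive Lebesgue measure.

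**Lemma 2.** *For every $v\in E_c$ and $k\ge0$, the measure $(\tau_v-c)^kh$ is nonnegative.*

**Proof.** By moving an independent Poisson process from one component to the other, we may assume that $N_1$ has intensity $c\,\mathbb I_A\nu_0$, where $A=\{a\ge c\}$. Let $g\ge0$ be bounded and vanish outside $A$, and also for $v$ outside a compact subset of $(0,\infty)$. With $T_j=\tilde\mu_j(\mathbb X)$ and $u\ge0$, independence gives
$$\mathbb E\Big[e^{-uT}\prod_N(1+zg)\Big]\exp\Big(-cz\int ge^{-uv}\mathrm d\nu_0\Big)=\mathbb E\Big[e^{-u(T_1+T_2)}\prod_{N_2}(1+zg)\Big].$$
Expand the left side using (2.1) and compare the coefficients of $z^k$. For $\chi(t)=e^{-ut}$ we obtain
$$\int g^{\otimes k}\int\chi(t+|v|)f(t)\Big[\prod_{i=1}^k(\tau_{v_i}-c)h\Big](\mathrm dt)\,\mathrm d\nu_0^k=\mathbb E\Big[\chi(T_1+T_2)\sum\nolimits^{\ne}_{N_2}g^{\otimes k}\Big].$$
By uniqueness of Laplace transforms, this holds for every bounded measurable $\chi$.

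Fix $v_0\in E_c$ and take $\chi\ge0$ continuous with compact support in $(kv_0,\infty)$. The inner integral is continuous in $(v_1,\dots,v_k)$ near $(v_0,\dots,v_0)$. Let $g\nu_0$ run through probability measures carried by $A$ whose $v$–supports shrink to $v_0$. In the limit,
$$\int\chi(t+kv_0)f(t)\,[(\tau_{v_0}-c)^kh](\mathrm dt)\ge0.$$
Since $f>0$ on $(0,\infty)$, the claim follows. $\square$

**Remark.** If $\gamma$ is not absolutely continuous, then $R(\gamma)=0$ and $\tilde\mu_\gamma$ is indecomposable. Indeed, a nonzero CRM component gives $ch(A)\le h(A+v)$ for all $v$ in a set of positive measure. If $A$ is Lebesgue null, then $h(A+v)=0$ for almost every $v$, so $h(A)=0$. Hence there is no nonzero CRM component, and Proposition 1 applies. This covers the extreme Gibbs–type priors $\gamma=\delta_t$.

**Lemma 3.** *Let $0<c<1$ and $h(t)=\int(1-\operatorname{Re}e^{-zt})M(\mathrm dz)$, where $M$ is a $\sigma$–finite measure on $\{\operatorname{Re}z>0\}$. Suppose that $|e^{-zv}-c|\le1-c$ for all $v>0$ and $M$–almost all $z$. Then $\tilde\mu_\gamma$ decomposes into the CRM with intensity $c\nu_0$ and a random measure whose law has density*
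$$\int\Big(1-\operatorname{Re}\prod_i\frac{e^{-zJ_i}-c}{1-c}\Big)M(\mathrm dz)\tag{3.2}$$
*with respect to the law of the CRM $\sum_iJ_i\delta_{X_i}$ with intensity $(1-c)\nu_0$.*

**Proof.** The product converges and has modulus at most one, so (3.2) is nonnegative. Let $F:\mathbb S\to[0,1]$ equal $1$ for small $v$. Under the measure defined by (3.2), the integral of $\prod_iF(J_i,X_i)$ is
$$\int\Big(e^{(1-c)\int(F-1)\mathrm d\nu_0}-\operatorname{Re}e^{\int[F(e^{-zv}-c)-1+c]\mathrm d\nu_0}\Big)M(\mathrm dz).$$
Multiplying by the Poisson functional $e^{c\int(F-1)\mathrm d\nu_0}$ gives
$$\int\Big(e^{\int(F-1)\mathrm d\nu_0}-\operatorname{Re}e^{\int(Fe^{-zv}-1)\mathrm d\nu_0}\Big)M(\mathrm dz).$$
This is the expectation of $h(T)\prod F$ under the stable CRM, that is, of $\prod F$ under $\tilde\mu_\gamma$. The choice $F=1$ shows that (3.2) is a probability density, and general $F$ gives the decomposition. $\square$

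The disc $\{y:|y-c|\le1-c\}$ contains the origin exactly when $c\le1/2$. This is the source of the threshold in the next lemma, also proved in the Appendix.

**Lemma 4.** *Let $1/2<c<1$, and let $E\subset(0,\infty)$ have positive Lebesgue measure. If $(\tau_v-c)^kh\ge0$ for all $v\in E$ and $k\ge0$, then $h$ has a density that extends to an entire function. If also $\inf E=0$, then $e^{bt}h(t)$ has nonnegative Taylor coefficients at $0$ for some $b>0$.*

**Proposition 2.** *The following are equivalent.*

(i) *$\tilde\mu_\gamma$ has a CRM component with share greater than $1/2$.*

(ii) *$\gamma(\mathrm dt)=\big(\sum_{m\ge0}c_mt^m\big)e^{-bt}f(t)\,\mathrm dt$ for some $b>0$ and $c_m\ge0$.*

(iii) *For some $b>0$, $\tilde\mu_\gamma$ decomposes into the generalized gamma CRM with intensity $e^{-bv}\nu_0$ and a random measure with a.s. finitely many atoms.*

*For each $\sigma$, the set of values taken by $R(\gamma)$ is exactly $[0,1/2]\cup\{1\}$.*

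**Proof.** Assume (i), and choose $c\in(1/2,1)$ smaller than the share. Then $\{a\ge c,\ v<\delta\}$ has positive $\nu_0$–measure for every $\delta>0$, so $\inf E_c=0$. Lemmas 2 and 4 give (ii).

Under (ii), the law of $N$ is a mixture over $m$ of the Poisson law with intensity $e^{-bv}\nu_0$, biased by $T^m$. Let $\mathbb E_b$ denote expectation under that Poisson law. Mecke's formula, used as in James (2002), gives
$$\mathbb E_b[T^mF(N)]=\sum_{\{A_1,\dots,A_k\}}\int\mathbb E_bF\Big(N+\sum_{i=1}^k\delta_{s_i}\Big)\prod_{i=1}^kv_i^{|A_i|}e^{-bv_i}\nu_0(\mathrm ds_i),\tag{3.3}$$
where the sum runs over the partitions of $\{1,\dots,m\}$. Thus the bias adds at most $m$ points, independently of the Poisson process. This proves (iii). The CRM in (iii) has share $1$, so (iii) implies (i), and $R(\gamma)\notin(1/2,1)$.

The values $0$ and $1$ have already occurred. For $\beta\ge0$ consider
$$h(t)\propto\sum_{j\ge1}2^{-j}\big(1-\operatorname{Re}e^{-(1+\mathrm i\beta)jt}\big),\qquad c(\beta)=\inf_{y>0}\frac{1-e^{-2y}}{2(1-e^{-y}\cos\beta y)}.$$
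For $0<c<1$, the inequality $|e^{-(1+\mathrm i\beta)y}-c|\le1-c$ holds for all $y>0$ exactly when $c\le c(\beta)$. The ratio defining $c(\beta)$ extends to a positive continuous function of $(\beta,y)\in[0,\infty)\times[0,\infty]$. Hence $c(\beta)$ is positive and continuous. We have $c(0)=1/2$, and the choice $y=\pi/\beta$ shows that $c(\beta)\to0$ as $\beta\to\infty$. It remains to prove that $R(\gamma)=c(\beta)$.

Lemma 3 gives $R(\gamma)\ge c(\beta)$. Let $c(\beta)<c<1$ and put $\zeta_j=e^{-(1+\mathrm i\beta)jv}$. For every sufficiently small $v$, some $j$ has $|\zeta_j-c|>1-c$. The power series $\sum_ky^k[(\tau_v-c)^kh](0)$ is a positive multiple of
$$\frac1{1-(1-c)y}-\sum_{j\ge1}2^{-j-1}\Big(\frac1{1-(\zeta_j-c)y}+\frac1{1-(\bar\zeta_j-c)y}\Big).$$
This function has a pole in $|y|<1/(1-c)$, but no singularity on $[0,1/(1-c))$. By Pringsheim's theorem, one of its coefficients is negative. Lemma 2 then shows that, for any CRM component, $E_c$ contains no small $v$. So every share is at most $c$. $\square$

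The Pitman–Yor process with negative $\theta$ lies exactly at the threshold.

**Proposition 3.** *Let $h(t)\propto t^{-\theta}$, with $\theta>-\sigma$.*

(a) *If $\theta>0$, then $\tilde\mu_\gamma$ is indecomposable and $R(\gamma)=0$.*

(b) *If $\theta=0$, the decompositions are the pairs of CRMs with intensities $a\nu_0$ and $(1-a)\nu_0$, where $0\le a\le1$.*

(c) *If $\theta<0$, let $\tilde\mu'$ have density proportional to*
$$\int_0^\infty\Big(1-\prod_i(2e^{-uJ_i}-1)\Big)u^{\theta-1}\mathrm du$$
*with respect to the law of the CRM with intensity $\nu_0/2$. Then $\tilde\mu'$ is indecomposable. The decompositions of $\tilde\mu_\gamma$ are exactly the following: one component is a CRM with intensity $a\nu_0$, where $0\le a\le1/2$, and the other is $\tilde\mu'$ plus an independent CRM with intensity $(1/2-a)\nu_0$.*

**Proof.** None of these laws has the form (3.1), so every decomposition has a CRM component.

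If $\theta>0$, then $(t+v)^{-\theta}-ct^{-\theta}$ is negative near $t=0$ for all $c,v>0$. By Lemma 2, every CRM component vanishes. If $\theta=0$, then $G$ has no zeros, and (b) follows from (2.3); this case is Raikov's theorem for point processes.

Let $\theta<0$. Since $0<-\theta<1$, the function $t^{-\theta}$ is a positive multiple of $\int_0^\infty(1-e^{-ut})u^{\theta-1}\mathrm du$. Also $|e^{-uv}-1/2|\le1/2$. Lemma 3 therefore decomposes $\tilde\mu_\gamma$ into $\tilde\mu'$ and the CRM with intensity $\nu_0/2$. Splitting this CRM yields all the decompositions listed.

The function $t^{-\theta}$ does not extend to an entire function. By Lemmas 2 and 4, every CRM component has $a\le1/2$ almost everywhere. The law of the other component is determined by $G_2=G/G_1$, so the list is complete.

Finally, let $\tilde\mu'$ decompose into $\tilde\mu'_1$ and $\tilde\mu'_2$. Adding the CRM with intensity $\nu_0/2$ to $\tilde\mu'_1$ gives a decomposition of $\tilde\mu_\gamma$. By Proposition 1 and (2.3), one of the $\tilde\mu'_j$ is a CRM. Its intensity added to $\nu_0/2$ cannot exceed $\nu_0/2$, so it vanishes. $\square$

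We now return to normalized CRMs and allow fixed atoms. No assumption on the scale is needed here. A discrete CRM is the sum of a Poisson part and $\sum_jY_j\delta_{x_j}$, where the $x_j$ are distinct fixed points, $\mathbb P(Y_j>0)>0$, and all the terms are independent. The induced partition ignores locations, so it can only constrain the intensity of the jump sizes.

**Proposition 4.** *Let $\tilde\mu$ be an a.s. finite, discrete CRM with infinitely many atoms, possibly including fixed ones. Its normalization satisfies (1.1) with index $\sigma\in(0,1)$ if and only if, after multiplying $\tilde\mu$ by a constant, the jump sizes of its Poisson part have intensity $e^{-bv}\rho(v)\,\mathrm dv$ and one of the following holds:*

(a) *$b\ge0$ and there are no fixed atoms;*

(b) *$b>0$ and there is exactly one fixed atom, whose mass, given that it is positive, is gamma distributed with shape $1-\sigma$ and rate $b$.*

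**Proof.** Sufficiency follows from (3.3) with $m=0,1$. The one–atom identity also appears in James and Orbanz (2017).

For necessity, the ranked normalized weights $(P_i)$ are distributed as those of some $\tilde\mu_\gamma$. By (2.2), there is a function $T_0$ of these weights such that $(T_0P_i)$ is distributed as the ranked jumps of $\tilde\mu_\gamma$. For the atoms of $\tilde\mu$, the limit in (2.2) is then $(\tilde\mu(\mathbb X)/T_0)^\sigma$. This limit is unaffected by deleting finitely many fixed atoms and the Poisson atoms above any positive level. By Kolmogorov's zero–one law it is constant. After rescaling, the atom sizes of $\tilde\mu$ are thus distributed as those of $\tilde\mu_\gamma$.

Their generating functionals agree, so
$$L(e^\varphi)=\exp\Big(\int a\varphi\Big)\prod_j\Big(1+\int m_j\varphi\Big),\qquad\varphi\in\mathscr A_0.\tag{3.4}$$
Here $a\rho$ is the intensity of the Poisson jump sizes, $m_j\rho$ is the density of $Y_j$ on $(0,\infty)$, and $a+\sum_jm_j=w$. If there are no fixed atoms, the quadratic terms give $w(v+v')=w(v)w(v')$. Then $a=w=e^{-bv}$, which is (a).

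Otherwise $L(e^\varphi)$ vanishes on an affine hyperplane $\varphi_0+K$ of $\mathscr A_0$. Differentiating twice along it gives $L(e^{\varphi_0}\xi\xi')=0$ for $\xi,\xi'\in K$. This form has rank at most two, so (2.5) or (2.6) holds.

For strictly positive $\varphi$, (3.4) shows that the zeros of $z\mapsto L(e^{z\varphi})$ are real. Counted with multiplicity, there is one for each fixed atom. The second expression in (2.7) gives non–real zeros, and the first gives at most one zero. Hence there is one fixed atom, $m_1=qve^{-bv}$ and $a=e^{-bv}$. Since $m_1\rho$ is a nonzero subprobability density, $b>0$ and (b) follows. $\square$

Case (a) is the jump intensity found by Lijoi, Prünster and Walker (2008). In both cases the Poisson part is nonzero. Thus no Gibbs partition with $\sigma\in(0,1)$ and infinitely many blocks arises from normalizing a summable sequence of independent nonnegative random variables.

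## 4. Appendix: Proofs of Lemmas 1 and 4

### 4.1. Proof of Lemma 1

We first show that two separated parts of $Z$ lie at a positive distance. We then show that their tangent hyperplanes agree at all nearly closest pairs of points, which forces $Z$ to be flat there. The use of closest pairs goes back to Frankel (1961). Since the distance need not be attained, we use a subharmonic function in place of a minimum.

*Step 1: local structure.* For $\varphi\in Z$, let $\ell_\varphi$ be the nonzero functional $L(e^\varphi\,\cdot)$ divided by its norm. Note that $\ell_\varphi(\mathbf 1)=0$. Choose $\chi$ with $\ell_\varphi(\chi)=1$ and $\|\chi\|\le2$. Put $\delta=1/100$ and $F(\xi,z)=\ell_\varphi(e^{\xi+z\chi})$. For $\|\xi\|\le\delta$ and $|z|\le4\delta$,
$$|\partial_zF-1|\le2(e^{9\delta}-1)<\tfrac12,\qquad|F(\xi,0)|\le|\ell_\varphi(\xi)|+\|\xi\|^2\le2\delta.$$
Thus $z\mapsto z-F(\xi,z)$ is a contraction of the disc $|z|\le4\delta$. Its fixed point $z(\xi)$ is continuous in $\xi$ and satisfies $|z(\xi)|\le2|F(\xi,0)|$. The map $\Lambda_\varphi(\xi)=\varphi+\xi+z(\xi)\chi$ takes the ball $\|\xi\|\le\delta$ continuously into $Z$. It equals $\varphi+\xi$ whenever that point lies in $Z$, and
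$$\|\Lambda_\varphi(\xi)-\varphi-\xi\|\le4\big(|\ell_\varphi(\xi)|+\|\xi\|^2\big).\tag{4.1}$$

Now let $Z$ be the union of disjoint nonempty closed sets $Z_1,Z_2$. The range of $\Lambda_\varphi$ lies in the part containing $\varphi$, so $D=\operatorname{dist}(Z_1,Z_2)\ge\delta$.

Call $(\varphi_1,\varphi_2)\in Z_1\times Z_2$ *close* if $d=\|\varphi_2-\varphi_1\|<D'$, where $D'=D+\delta/10$. For a close pair put $\zeta=(\varphi_2-\varphi_1)/d$. By (4.1),
$$D\le\|\Lambda_{\varphi_1}(\delta\zeta)-\varphi_2\|\le d-\delta+4\delta|\ell_{\varphi_1}(\zeta)|+4\delta^2.$$
This inequality and its counterpart at $\varphi_2$ give
$$|\ell_{\varphi_j}(\zeta)|>1/5,\qquad j=1,2.\tag{4.2}$$

*Step 2: tangent hyperplanes at a close pair.* Fix a close pair and a unit vector $\xi$, and let
$$\Sigma=\{(y,z_1,z_2)\in\mathbb C^3:\ \varphi_1+y\xi+z_j\zeta\in Z_j\ (j=1,2),\ |z_2-z_1|<D'\}.$$
This set contains $(0,0,d)$. Each of its points describes a close pair whose direction is a unimodular multiple of $\zeta$. By (4.2) and the implicit function theorem, $\Sigma$ is locally the graph of holomorphic functions $z_1(y),z_2(y)$ with $|z_j'|\le5$. On $\Sigma$, the function $u=z_2-z_1$ therefore satisfies $D\le|u|<D'$ and $|u'|\le10$.

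Choose $d'\in(d,D')$ and put $r=(D'-d')/20$. At any point where $|u|\le d'$, the local graph extends over a neighbourhood of the closed $y$–disc of radius $r$. Indeed, suppose it is defined on a concentric open disc of radius at most $r$. The $z_j$ are Lipschitz there and extend to the boundary. The boundary values lie in $\Sigma$, since the $Z_j$ are closed and $|u|\le d'+10r<D'$. The implicit function theorem then extends the graph further.

Suppose that $u'\ne0$ at $(0,0,d)$. For small $\eta>0$, the function
$$\Psi=|u|^{-2}+\eta\log(|u'|/10)$$
exceeds $d'^{-2}$ at that point. On all of $\Sigma$ we have $\Psi\le|u|^{-2}\le D^{-2}$. Wherever $\Psi>d'^{-2}$, we have
$$|u|<d',\qquad|u'|>\kappa:=10e^{-1/(\eta D^2)}.$$
Average $\Psi$ over the circle of radius $r$ about such a point. By Parseval's identity, the mean of $|1/u|^2$ exceeds its central value by at least $r^2|(1/u)'|^2\ge r^2\kappa^2/d'^4$. The mean of $\log|u'|$ is at least its central value. Hence, at some point of the circle, $\Psi$ is larger by at least $r^2\kappa^2/d'^4$. Repeating this step contradicts $\Psi\le D^{-2}$.

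Thus $z_1'(0)=z_2'(0)$, that is,
$$\ell_{\varphi_1}(\xi)/\ell_{\varphi_1}(\zeta)=\ell_{\varphi_2}(\xi)/\ell_{\varphi_2}(\zeta).$$
As $\xi$ was arbitrary, $\ker\ell_{\varphi_1}=\ker\ell_{\varphi_2}$ for every close pair.

*Step 3: conclusion.* A close pair remains close when $\varphi_1$ is moved slightly within $Z$. So $\ker\ell_\varphi$ is one fixed hyperplane $K$ for all $\varphi\in Z$ near $\varphi_1$. For unit vectors $\xi,\xi'\in K$, the curve $\varphi(y)=\varphi_1+y\xi+z_1(y)\zeta$ lies in $Z$ and has $\varphi'(0)=\xi$. Differentiating $L(e^{\varphi(y)}\xi')=0$ at $y=0$ gives $L(e^{\varphi_1}\xi\xi')=0$. A bilinear form that vanishes on $K\times K$ has rank at most two. $\square$

### 4.2. Proof of Lemma 4

We first continue the Laplace transform of $h$ to a neighbourhood of infinity. A small $v\in E$ then yields a Newton expansion with nonnegative coefficients. Finally we pass from differences to derivatives, in the spirit of Pólya's (1928) theorem on positive forms.

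*Step 1: $h$ is entire.* For $v\in E$ we have $ch((0,v])\le h((v,2v])<\infty$. Together with the tail estimate for $f$, this gives $h((0,t])\le C(1+t)^2$. So $\hat h(z)=\int e^{-zt}h(\mathrm dt)$ exists for $\operatorname{Re}z>0$.

For $v\in E$, let $h_j$ be the restriction of $(\tau_v-c)^jh$ to $(0,v]$, and let $|h_j|$ be its mass. The identity $\tau_v^k=\sum_j\binom kjc^{k-j}(\tau_v-c)^j$ gives, for $0<q<1$,
$$\sum_{j\ge0}\frac{|h_j|\,q^j}{(1-cq)^{j+1}}=\sum_{k\ge0}q^kh((kv,(k+1)v])<\infty.\tag{4.3}$$
Hence $\sum_j|h_j|y^j$ converges for $|y|<1/(1-c)$. The same identity gives
$$\hat h(z)=\sum_{j\ge0}(e^{vz}-c)^{-j-1}\int_{(0,v]}e^{z(v-t)}h_j(\mathrm dt),\qquad\operatorname{Re}z>0.\tag{4.4}$$
The right side is holomorphic where $|e^{vz}-c|>1-c$. Since $c>1/2$, the excluded set consists of the translates, by $2\pi\mathrm i\mathbb Z/v$, of the compact set
$$K_v=v^{-1}\log\{y:|y-c|\le1-c\}\subset\{|\operatorname{Im}z|<\pi/(2v)\}.$$
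For the same reason, the right side of (4.4) is bounded on some left half–plane.

Choose a set $E'=E\cap(0,v_*]$ of positive measure. Taking $q=1/(2c)$ in (4.3) shows that $\sum_j|h_j|c^{-j-1}\le C$, uniformly in $v\in E'$. On a line $\operatorname{Im}z=\omega$ with $\cos v\omega<0$, we have $|e^{vz}-c|\ge c\max(1,|e^{vz}|)$. The right side of (4.4) is therefore bounded by $C$ on that line.

For all $|\omega|$ larger than some $\omega_0>0$, there is $v\in E'$ with $\cos v\omega<0$. Otherwise $\int_{E'}\cos^2v\omega\,\mathrm dv\le\int_{E'}\cos v\omega\,\mathrm dv$ for arbitrarily large $|\omega|$, contrary to the Riemann–Lebesgue lemma. Thus $\hat h$ continues along horizontal strips to a bounded holomorphic function on $\{|\operatorname{Im}z|>\omega_0\}$.

This continuation agrees with the one to a left half–plane supplied by any fixed $v\in E'$. Indeed, the two agree on the strips where $\cos v\omega<0$, and hence on both quadrants of overlap. So $\hat h$ is holomorphic and bounded near infinity. It tends to $0$ along the positive axis, and therefore vanishes at infinity. Inverting its Laurent series term by term shows that $h$ has the entire density
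$$h(t)=\frac1{2\pi\mathrm i}\oint e^{zt}\hat h(z)\,\mathrm dz,\tag{4.5}$$
where the integral is over a large circle.

*Step 2: the Newton expansion.* Assume now that $\inf E=0$. If $h(t)=0$ for some $t>0$, then $ch(t-v)\le h(t)=0$ for arbitrarily small $v\in E$, which forces $h\equiv0$. So $h>0$ on $(0,\infty)$.

Fix $v\in E'$ with $v<\pi/\omega_0$. Use (4.4) on $|\operatorname{Im}z|<3\pi/(2v)$, and the preceding continuation on $|\operatorname{Im}z|>\pi/v$. This extends $\hat h$ to $\mathbb C\setminus K_v$. Choose $r$ with $(1-c)/c<r<1$, and deform the contour in (4.5) to
$$z=v^{-1}\log(c(1+y)),\qquad|y|=r.$$
For $H(t)=c^{-t}h(vt)$ we obtain $H(t)=(2\pi\mathrm i)^{-1}\oint(1+y)^t\hat h(z)\,\mathrm dz$. The numbers
$$d_j=\frac1{2\pi\mathrm i}\oint y^j\hat h(z)\,\mathrm dz=c^{-j}[(\tau_v-c)^jh](0)$$
satisfy $0\le d_j\le Cr^j$, and they are not all zero.

It suffices to show that $e^{Bt}H(t)$ has nonnegative Taylor coefficients for some $B>0$. Write $\partial$ for differentiation. The $n$th derivative of this function at $0$ is $B^np_n$, where
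$$p_n=(1+\partial/B)^nH(0)=\sum_{j\ge0}d_j\alpha_j,\qquad\alpha_j=[y^j]\Big(1+\frac{\log(1+y)}B\Big)^n.\tag{4.6}$$
Here $[y^j]$ denotes the coefficient of $y^j$. From now on $t=n/B$, and $\varepsilon\in(0,1/2)$ is a constant to be chosen.

*Step 3: if $B\ge6/\varepsilon^2$ and $j\le(1-\varepsilon)t$, then $\alpha_j\ge1$.* The number $\alpha_j$ is the value at $s=0$ of $(1+\partial/B)^n\binom sj$. The polynomial $\binom sj$ is a nonnegative combination of the powers $(s-j)^i$, $0\le i\le j$, with constant term $1$. It is therefore enough to prove the positivity of
$$A_i=(1+\partial/B)^n(s-j)^i\big|_{s=0},\qquad0\le i\le j.$$
These numbers have exponential generating function $e^{-j\zeta}(1+\zeta/B)^n$. Differentiating it gives $A_0=1$, $A_1=t-j$ and
$$A_{i+1}=\Big(t-j-\frac iB\Big)A_i-\frac{ij}BA_{i-1}.$$
If $1\le i<j$ and $A_i\ge(\varepsilon t/2)A_{i-1}>0$, then
$$\frac{A_{i+1}}{A_i}\ge t\Big(\varepsilon-\frac1B-\frac2{\varepsilon B}\Big)\ge\frac{\varepsilon t}2.$$
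The claim follows by induction.

*Step 4: the terms with $j>(1-\varepsilon)t$.* The substitution $1+y=e^\zeta$ gives
$$\alpha_j=\frac1{2\pi\mathrm i}\oint\Big(1+\frac\zeta B\Big)^n\frac{e^\zeta\,\mathrm d\zeta}{(e^\zeta-1)^{j+1}}.$$
We integrate over the boundary of the rectangle $|\operatorname{Re}\zeta|\le Q$, $|\operatorname{Im}\zeta|\le\pi$. On it,
$$|e^\zeta-1|\ge(1-e^{-Q})\max(1,e^{\operatorname{Re}\zeta}),\qquad\Big|1+\frac\zeta B\Big|^n\le\exp\Big(t\operatorname{Re}\zeta+\frac{t|\zeta|^2}{2B}\Big).$$
Since $t\le2j$ and $t-j\le2\varepsilon j$, it follows that
$$|\alpha_j|\le C_Q\left[\frac{\exp\{2Q\varepsilon+(Q^2+\pi^2)/B\}}{1-e^{-Q}}\right]^j.$$
Choose $Q$ large, then $\varepsilon$ small, and then $B_0\ge6/\varepsilon^2$ large, so that the bracket is at most $r^{-1/2}$ for all $B\ge B_0$.

Fix $j_0$ with $d_{j_0}>0$. When $(1-\varepsilon)t\ge j_0$, (4.6) and Step 3 give
$$p_n\ge d_{j_0}-C\sum_{j>(1-\varepsilon)t}r^{j/2}.$$
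Hence there is $t_0$, independent of $B\ge B_0$, such that $p_n>0$ whenever $n/B\ge t_0$.

*Step 5: the range $n/B\le t_0$.* Write $H(s)=s^mH_1(s)$, where $H_1(s)=\sum_i\eta_is^i$ and $\eta_0\ne0$. Since $H>0$ on $(0,\infty)$, the function $H_1$ has a positive minimum on $[0,t_0]$. We have $p_n=0$ for $n<m$. For $n\ge m$,
$$p_n=\frac{n!}{(n-m)!\,B^m}\sum_{i\ge0}\eta_i\prod_{l=0}^{i-1}\Big(t-\frac{m+l}B\Big).$$
The $i$th product lies in $[0,t_0^i]$, and its difference from $t^i$ tends to $0$ uniformly as $B\to\infty$. Since $\sum_i|\eta_i|t_0^i<\infty$, the difference between the sum and $H_1(t)$ tends to $0$ uniformly over $m\le n\le Bt_0$.

Thus, for large $B$, we have $p_n\ge0$ for every $n$. The lemma follows with $b=(B-\log c)/v$. $\square$
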